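# Exact formulas and duality for Gaussian distributions on Riemannian symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of a Gaussian distribution on complex positive definite matrices is a finite product. For real and quaternionic matrices, the known exact expressions are Pfaffians whose size grows with the rank $N$. We solve these two cases for every $N$ and every dispersion $\sigma$. The answer is a convergent series in which $N$ occurs only as an exponent. Its parameters are the zeros of one explicit function, which we show are all real. The same parameters give the skew-orthogonal polynomials of the log-normal weight in every degree. For real matrices of even size and fixed $\sigma$, they also give the limiting eigenvalue correlation kernel. We then prove a duality on every symmetric space $G/K$ of non-compact type, relating the Gaussian distribution to a real measure on $K$. It extends a known duality between complex positive definite matrices and the unitary group. The analogous statement with the compact dual in place of $K$ holds, among irreducible spaces, only when $G$ is complex.

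## I. Introduction

We first recall why Gaussian partition functions are needed and what is known about them. We then describe our results.

### A. Motivation

A Gaussian distribution on a Riemannian manifold has density proportional to $\exp(-d^2(\bar y,y)/2\sigma^2)$. On a symmetric space its normalising factor, the **partition function** $Z(\sigma)$, does not depend on $\bar y$. Maximum likelihood estimation of $\bar y$ then reduces to a barycentre problem, while estimation of $\sigma$ requires $Z$ itself [1].

Write $Z_1,Z_2,Z_4$ for the partition functions of real, complex and quaternionic positive definite $N\times N$ matrices. Most applications involve real matrices, but it is $Z_2$ that has a closed form, through the Stieltjes–Wigert polynomials. Heuveline, Said and Mostajeran [2] left three problems open, among others.

1. Find an exact formula for $Z_1$ which does not require the numerical construction of $N$ polynomials.
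2. Find the skew-orthogonal analogues of the Stieltjes–Wigert polynomials.
3. Extend to other symmetric spaces their identity between $Z_2$ and a theta-function integral over $\mathrm U(N)$.

Santilli and Tierz [3] wrote $Z_1$ and $Z_4$ as Pfaffians and computed the first few skew-orthogonal polynomials. These Pfaffians are hard to evaluate numerically as $N$ grows [4]. Leading terms for $N\to\infty$ with $N\sigma^2$ fixed appear in [2], [4], [5], and corrections are studied in the physics literature [6]. Forrester [7] treats the limiting correlation kernels in the complex case. For the third problem, Said [8, §3.9] proposed wrapping the Gaussian around a maximal torus of the compact dual.

### B. Outline

Our contributions are the following.

1. **Exact formulas for $Z_1$ and $Z_4$**, for all $N$ and $\sigma$ (Theorem 1). Up to explicit prefactors, they are sums of Schur functions in an alphabet that depends on $\sigma$ but not on $N$.
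2. **All skew-orthogonal polynomials** of both ensembles (Theorem 2). In the real case, for even $N$ and fixed $\sigma$, we also obtain the limiting correlation kernel (Theorem 3).
3. **A duality for every symmetric space of non-compact type** (Theorem 4). The dual object lives on the isotropy group. With the compact dual instead, the identity fails on every irreducible space that is not of complex type (Proposition 3).

For the Siegel domain, the other main example of [2], duality gives a Hermitian one-matrix integral. We do not obtain a series of the kind in Theorem 1 for that space.

Section II fixes notation and recalls some classical identities. Section III contains the exact formulas, and Section IV their large $N$ consequences. Section V treats duality.

The route from Pfaffians to Schur functions is classical [10]–[12], and Baik and Rains [13] connected such sums to compact group integrals. The Schur-function form of $Z_2$ is known in Chern–Simons theory [14]. The step that makes these tools apply to $Z_1$ and $Z_4$ is the factorisation in Lemma 1, which is of the type familiar from total positivity [15]. The duality is derived from the character formula of Harish-Chandra and Kirillov [18].

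## II. Gaussian distributions and symmetric functions

Throughout, $\tau=\sigma^2$.

### A. The spaces of interest

**Definition 1.** The partition function of a symmetric space $M$ with base point $o$ is
$$Z_M(\sigma)=\int_M e^{-d^2(o,y)/2\tau}\,d\mathrm{vol}(y).$$

On the three cones of positive definite matrices we use the affine-invariant metric with $d^2(I,y)=\sum r_i^2$, where $e^{r_1},\dots,e^{r_N}$ are the eigenvalues of $y$. Polar coordinates give
$$Z_\beta(\sigma)=\Omega_{\beta,N}\,(2\pi\tau)^{N/2}\,e^{\beta^2(N^3-N)\tau/24}\,z_\beta(N),\tag{1}$$
where
$$z_\beta(N)=\frac{e^{-\beta^2(N^3-N)\tau/24}}{(2\pi\tau)^{N/2}}\int_{r_1<\dots<r_N}e^{-\sum r_i^2/2\tau}\prod_{i<j}\Big(2\sinh\frac{r_j-r_i}{2}\Big)^{\beta}dr.\tag{2}$$
Letting $\sigma\to0$ and using Mehta's integral identifies the constant:
$$\Omega_{\beta,N}=(2\pi)^{\beta N(N-1)/4}\prod_{j=1}^N\frac{\Gamma(\beta/2)}{\Gamma(j\beta/2)}.$$
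It therefore suffices to compute $z_\beta(N)$. In the complex case, $z_2(N)=\prod_{k=1}^{N-1}(1-e^{-k\tau})^{N-k}$.

Until Section V we take $\beta\in\{1,4\}$ and put $\nu=\sqrt\beta\in\{1,2\}$.

### B. Pfaffians and Schur functions

De Bruijn's identities [9], on $\mathbb R$ or on $\mathbb Z$, read
$$\int_{t_1<\dots<t_N}\det[f_i(t_j)]=\operatorname{Pf}\Big[\iint\operatorname{sgn}(t'-t)f_i(t)f_j(t')\Big]_{i,j\le N},\tag{3}$$
$$\int_{t_1<\dots<t_N}\det[f_i(t_j),g_i(t_j)]=\operatorname{Pf}\Big[\int(f_ig_j-f_jg_i)\Big]_{i,j\le 2N}.\tag{4}$$
For odd $N$, the matrix in (3) is bordered by the column $(\int f_i)$.

If $B$ is skew-symmetric and $E$ has $2m$ rows, the minor summation formula [11] is
$$\operatorname{Pf}(EBE^T)=\sum_{|I|=2m}\operatorname{Pf}(B_I)\det(E_I).\tag{5}$$
Here $E_I$ consists of the columns indexed by $I$, and $B_I$ is the corresponding principal submatrix.

An **alphabet** is an absolutely summable sequence $X=(x_k)$. We write $e_n(X)$ for its elementary symmetric functions and $s_\lambda(X)$ for its Schur functions. The notation $(X,u)$ means that the letter $u$ is appended.

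**Definition 2.** With $\nu\lambda=(\nu\lambda_1,\nu\lambda_2,\dots)$, put
$$S_N(X)=\sum_{\lambda:\ \lambda_1\le N}s_{\nu\lambda}(X),\qquad \Phi(X)=\prod_k\frac1{1-x_k^{\nu}}\prod_{k<l}\frac1{1-x_kx_l}.$$

Littlewood's identity states that $S_\infty(X)=\Phi(X)$ when all $|x_k|<1$. For $n$ letters, its bounded form is
$$S_N(x_1,\dots,x_n)=\Phi(x_1,\dots,x_n)\,\frac{\det\big[x_i^{j-1}-x_i^{\nu(N+1)+2n-1-j}\big]_{i,j\le n}}{\det\big[x_i^{j-1}\big]_{i,j\le n}}.\tag{6}$$
This is due to Macdonald for $\nu=1$ [12, §I.5], and to Désarménien, Proctor and Stembridge for $\nu=2$ (see [10]). We also use the skew identities [12, §I.5], [16]
$$\sum_\lambda s_{\nu\lambda/\mu}(X)=\Phi(X)\sum_\pi s_{\mu/\nu\pi}(X),\qquad \sum_\mu s_\mu(X)s_{\mu/\pi}(X')=\frac{s_\pi(X)}{\prod_{k,l}(1-x_kx'_l)}.\tag{7}$$

## III. Exact formulas at finite $N$ and skew-orthogonal polynomials

### A. The alphabet of a Gaussian distribution

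Define an odd sequence $(a_k)_{k\in\mathbb Z}$ and two functions $F,D$ on $\mathbb C\setminus\{0\}$ by
$$\begin{aligned}
\beta=1:&\quad a_k=\operatorname{erf}(\sigma k/2),& F(z)&=\sum_k(a_{k+1}-a_k)z^k,& D(z)&=1+z^{-1},\\
\beta=4:&\quad a_k=k\,e^{-\tau(k^2-1)/2},& F(z)&=\sum_k a_kz^k,& D(z)&=z-z^{-1}.
\end{aligned}$$
Put $h=\nu\tau/2$.

**Lemma 1.** *For each $k\ge1$, the function $y\mapsto F(-e^y)$ has exactly one zero $y_k$ in the interval*
$$\big((k-\tfrac12)h,\ kh\big)\ \text{ if }\beta=1,\qquad \big(kh,\ (k+\tfrac12)h\big)\ \text{ if }\beta=4.$$
*With $x_k=e^{-y_k}$,*
$$F(z)=\kappa^{2/\nu}D(z)\prod_{k\ge1}(1+x_kz)(1+x_kz^{-1}),\tag{8}$$
*where*
$$\kappa=\prod_k(1+x_k)^{-1}\ \text{ if }\beta=1,\qquad \kappa=\Big(\sum_{k\ge1}ka_k\Big)\prod_k(1+x_k)^{-2}\ \text{ if }\beta=4.$$

The proof is in the Appendix. From now on, $x=(x_1,x_2,\dots)$ denotes this alphabet, and $c=\kappa^{2/\nu}$. The letters decay geometrically, and each can be found by bisection.

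### B. Exact formulas for $Z_1$ and $Z_4$

**Theorem 1.** *Let $\beta\in\{1,4\}$. For every $N\ge1$ and $\sigma>0$,*
$$z_\beta(N)=\kappa^N\sum_{\lambda:\ \lambda_1\le N}s_{\nu\lambda}(x).\tag{9}$$
*Equivalently,*
$$z_\beta(N)=\kappa^N\,\Phi(x)\sum_{I}(-1)^{|I|}\prod_{k\in I}w_k\,x_k^{\nu(N+1)}\prod_{\substack{k,l\in I\\k<l}}\Big(\frac{x_k-x_l}{1-x_kx_l}\Big)^2,\qquad w_k=\prod_{l\ne k}\frac{1-x_kx_l}{1-x_l/x_k}.\tag{10}$$
*The sum runs over all finite sets $I$ of positive integers and converges absolutely. The numbers $\kappa$, $\Phi(x)$, $x_k$ and $w_k$ do not depend on $N$.*

*Proof.* **Step 1: Pfaffians.** This step follows [3]. Put $n=\nu N$ and $\rho_i=i-(n+1)/2$ for $1\le i\le n$. Then $\sum\rho_i^2=(n^3-n)/12$.

For $\beta=1$, the product in (2) equals $\det[e^{\rho_ir_j}]$. Complete the squares and set $t_j=r_j/\tau+(N-1)/2$. If $g$ is the centred normal density of variance $1/\tau$, then
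$$z_1(N)=\int_{t_1<\dots<t_N}\det[g(t_j-i)]_{0\le i<N,\ 1\le j\le N}\,dt.\tag{11}$$
By (3), this equals $\operatorname{Pf}[a_{j-i}]$, bordered by ones if $N$ is odd.

For $\beta=4$, the product in (2) is the confluent determinant $\det[e^{\rho_ir_j},\rho_ie^{\rho_ir_j}]$. Integrating against the normal density of variance $\tau$, the entries in (4) are
$$(j-i)\,e^{\tau(\rho_i+\rho_j)^2/2}=e^{\tau\rho_i^2}\,e^{\tau\rho_j^2}\,e^{-\tau/2}\,a_{j-i}.$$
The exponential factors contribute $\exp\big(\tau(4N^3-4N)/6\big)$ to the Pfaffian. This cancels the exponential prefactor in (2), so $z_4(N)=\operatorname{Pf}[a_{j-i}]_{i,j\le 2N}$.

**Step 2: factorising the matrix.** Let $B$ be the skew-symmetric matrix on $\mathbb Z$ with entries $B_{pq}=b_{q-p}$. Here $b_k=\operatorname{sgn}k$ if $\beta=1$, and $b_k=\delta_{k,1}-\delta_{k,-1}$ if $\beta=4$. For an alphabet $X$, put
$$E_{ip}=e_{p-i}(X),\qquad A(X)=EBE^T.$$
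All sums converge absolutely, because $\sum_p|e_p(X)|<\infty$.

The matrix $A(X)$ is Toeplitz. Its defining sequence is the convolution of $(b_k)$ with the coefficients of $\prod(1+x_kz)(1+x_k/z)$. For $\beta=4$, the generating function of $b_k$ is $D$. For $\beta=1$, the generating function of $b_{k+1}-b_k$ is $D$, and an odd sequence is determined by its differences. In both cases, (8) gives
$$[a_{j-i}]=c\,A(x).\tag{12}$$

**Step 3: Schur functions.** Let $p_1<\dots<p_n$. The minor $\det[e_{p_j-i}(X)]_{i,j\le n}$ vanishes unless $p_1\ge1$. Otherwise, by the dual Jacobi–Trudi identity, it is the Schur function of the partition with column lengths $p_j-j$. Each partition with at most $n$ columns occurs once.

Take $n=2m$ and $I=\{p_1,\dots,p_n\}$. For $\beta=1$, we have $\operatorname{Pf}B_I=1$. For $\beta=4$, we have $\operatorname{Pf}B_I=1$ if $p_{2j}=p_{2j-1}+1$ for all $j$, and $\operatorname{Pf}B_I=0$ otherwise. This condition says that all rows of the partition are even. By (5), for every alphabet,
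$$\operatorname{Pf}[A(X)_{ij}]_{i,j\le 2m}=T_m(X),\qquad\text{where }T_m:=S_{2m/\nu}.\tag{13}$$
Together with (12), this proves (9) unless $\beta=1$ and $N$ is odd.

In that case, apply (3) on $\mathbb Z$ to $f_i(p)=\kappa e_{p-i}(x)$. These functions have total mass one. By (12), the right side of (3) is the bordered Pfaffian of Step 1. Its left side is $\kappa^NS_N(x)$.

**Step 4: the series.** First keep only $n$ letters, with $n$ now arbitrary. Let $V=[x_i^{j-1}]$ and $V'=[x_i^{n-j}]$. Lagrange interpolation gives
$$(V'V^{-1})_{ik}=\prod_{l\ne k}\frac{1-x_ix_l}{x_k-x_l}.$$
The ratio of determinants in (6) is therefore
$$\det\Bigg[\delta_{ik}-\frac{x_i^{\nu(N+1)+n-1}\prod_l(1-x_ix_l)}{(1-x_ix_k)\prod_{l\ne k}(x_k-x_l)}\Bigg].$$
Expand in principal minors and use Cauchy's formula
$$\det\Big[\frac1{1-x_kx_l}\Big]_{k,l\in I}=\prod_{k\in I}\frac1{1-x_k^2}\prod_{\substack{k,l\in I\\k<l}}\Big(\frac{x_k-x_l}{1-x_kx_l}\Big)^2.$$This gives (10) for the truncated alphabet.

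Lemma 1 implies $|y_k-y_l|\ge h(|k-l|-\frac12)$. Hence, uniformly in $k$ and $n$,
$$|w_k|\le\bar w:=\prod_{j\ge1}\big(1-e^{-h(j-1/2)}\big)^{-2}.$$
The squared factors in (10) are at most one. So the series is dominated by the expansion of $\prod_k(1+\bar wx_k)<\infty$, and we may let $n\to\infty$. ∎

**Example 1.** Take $\beta=1$ and $\sigma=2$. Then
$$x_1\approx0.18519,\qquad\kappa\approx0.81367,\qquad\Phi(x)\approx1.28287,\qquad w_1\approx1.231.$$
The two terms $I=\emptyset$ and $I=\{1\}$ of (10) give $z_1(2)\approx0.8427$ and $z_1(4)\approx0.5622$. These agree to four decimals with the Pfaffians $a_1$ and $a_1^2-a_2^2+a_1a_3$.

**Remark 1.** With $q=e^{-\tau}$, the complex case can be written as
$$z_2(N)=\prod_k(1-q^k)^N\sum_{\lambda_1\le N}s_\lambda(q^{1/2},q^{3/2},\dots)^2,$$
which counts plane partitions of bounded height [14]. Formula (9) is its real and quaternionic counterpart. The geometric progression is replaced by the zeros of $F$.

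Truncating the alphabet causes an error that can be bounded independently of $N$.

**Proposition 1.** *For all $N$ and $n$,*
$$0\le\log\frac{z_\beta(N)}{\kappa^NS_N(x_1,\dots,x_n)}\le\log\frac{\Phi(x)}{\Phi(x_1,\dots,x_n)}\le\frac{1+\sum_kx_k}{1-x_1}\sum_{k>n}x_k.$$

*Proof.* The first inequality holds because Schur functions have non-negative coefficients. The last follows from $-\log(1-u)\le u/(1-x_1)$ for $0\le u\le x_1$.

For the middle one, split $x=(x',x'')$ after $n$ letters. The branching rule and (7) give
$$S_N(x)\le\sum_{\mu_1\le\nu N}s_\mu(x')\sum_\lambda s_{\nu\lambda/\mu}(x'')=\Phi(x'')\sum_{\mu_1\le\nu N}s_\mu(x')\sum_\pi s_{\mu/\nu\pi}(x'').$$
Only partitions with $\pi_1\le N$ contribute. Drop the restriction on $\mu$ and apply the second identity in (7). The result is
$$S_N(x)\le S_N(x')\,\Phi(x'')\prod_{k,l}(1-x'_kx''_l)^{-1}=S_N(x')\,\frac{\Phi(x)}{\Phi(x')}.\qquad∎$$

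Thus, once $\kappa$ is known, the determinant (6) gives $Z_\beta$ to relative accuracy $\varepsilon$ with a size $n=O_\sigma(\log(1/\varepsilon))$ that works for every rank.

### C. Skew-orthogonal polynomials

Let $\omega(y)=\exp(-\log^2y/2\tau)$ on $(0,\infty)$. The skew products of the two ensembles are
$$\langle f,g\rangle_1=\frac1{2\pi\tau}\iint\operatorname{sgn}(y'-y)\,f(y)g(y')\,\omega(y)\omega(y')\,dy\,dy',$$
$$\langle f,g\rangle_4=\frac{e^{\tau/2}}{\sqrt{2\pi\tau}}\int(fg'-f'g)\,\omega\,dy.$$
Let $\mathcal G$ be the linear map sending $z^j$ to $e^{-\tau(j+1)^2/2}y^j$ if $\beta=1$, and to $e^{-\tau j^2}y^j$ if $\beta=4$. Gaussian integration gives $\langle\mathcal Gz^i,\mathcal Gz^j\rangle_\beta=a_{j-i}$. Write $A_n=[a_{j-i}]_{0\le i,j<n}$.

**Theorem 2.** *Let $\beta\in\{1,4\}$ and $\sigma>0$. Define $\gamma_m=c\,T_{m+1}(x)/T_m(x)$ and*
$$p_{2m}(z)=\frac{T_m(x,-z)}{T_m(x)},\qquad p_1(z)=z,\qquad p_{2m+1}(z)=z\Big(p_{2m}(z)-\frac{\gamma_m}{\gamma_{m-1}}\,p_{2m-2}(z)\Big)\quad(m\ge1).$$
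*Each $p_n$ is monic of degree $n$, and the polynomials $R_n=\mathcal Gp_n$ are skew-orthogonal:*
$$\langle R_{2k},R_{2l}\rangle_\beta=\langle R_{2k+1},R_{2l+1}\rangle_\beta=0,\qquad\langle R_{2k},R_{2l+1}\rangle_\beta=\gamma_k\delta_{kl}.$$
*Moreover, for $m\ge1$,*
$$\sum_{0\le i,j<2m}(A_{2m}^{-1})_{ij}\,u^iv^j=(u-v)\,\frac{T_{m-1}(x,-u,-v)}{c\,T_m(x)}.\tag{14}$$

*Proof.* Define a skew form on Laurent polynomials by $[z^i,z^j]=a_{j-i}$. It is invariant under multiplication by $z$. Therefore
$$[(z-u)f,(z-u)g]=[(1-uz)f,(1-uz)g].$$
Since $e_n(X,-u)=e_n(X)-ue_{n-1}(X)$, multiplying both arguments by $1-uz$ amounts to appending the letter $-u$. So for $q(z)=\prod_l(z-u_l)$, equations (12) and (13) give
$$\operatorname{Pf}\big([qz^i,qz^j]\big)_{0\le i,j<2m}=c^m\,T_m(x,-u_1,-u_2,\dots).\tag{15}$$

Take $q=z-u$ and expand the left side by (5). This yields
$$c^m\,T_m(x,-u)=\sum_{j=0}^{2m}(-u)^j\operatorname{Pf}(A_{2m+1})_{\hat\jmath},$$
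where $\hat\jmath$ means that row and column $j$ are deleted. Hence $p_{2m}$ is monic of degree $2m$. Exchanging $z-u$ with $1-uz$ shows that $p_{2m}(u)=u^{2m}p_{2m}(1/u)$.

Expanding a Pfaffian along its last column shows that $c^mT_m(x)\,[p_{2m},z^k]$ is the Pfaffian of $[a_{j-i}]$ on the index list $(0,\dots,2m,k)$. It follows that
$$[p_{2m},z^k]=0\quad(0\le k\le2m),\qquad [p_{2m},z^{2m+1}]=\gamma_m.$$
By the symmetry of $p_{2m}$, we also have $[p_{2m},z^{-1}]=-\gamma_m$.

So $[zp_{2m},z^k]$ vanishes for $1\le k\le2m+1$ and equals $-\gamma_m$ for $k=0$. The combination defining $p_{2m+1}$ is therefore skew-orthogonal to $1,\dots,z^{2m-1}$. This proves all the orthogonality relations.

For (14), put $q=(z-u)(z-v)$. Let $C$ be the matrix of the form in the basis $1,z,q,qz,\dots,qz^{2m-3}$. The change of basis is unitriangular, so $\operatorname{Pf}C=c^mT_m(x)$. Evaluation at $u$ and at $v$ have coordinates $(1,u,0,\dots,0)$ and $(1,v,0,\dots,0)$. The left side of (14) is thus $(u-v)(C^{-1})_{10}$.

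Finally, $(C^{-1})_{10}$ is the Pfaffian of $C$ with its first two rows and columns deleted, divided by $\operatorname{Pf}C$. By (15), the numerator is $c^{m-1}T_{m-1}(x,-u,-v)$. ∎

## IV. The large $N$ limit

In this section $\sigma$ is fixed, and implied constants may depend on it.

### A. The partition function

Apart from $I=\emptyset$ and $I=\{1\}$, every set in (10) contains an index $k\ge2$. Hence
$$z_\beta(N)=\Phi(x)\,\kappa^N\Big(1-w_1x_1^{\nu(N+1)}+O\big(x_2^{\nu N}\big)\Big).\tag{16}$$
So $\log Z_\beta$ consists of the explicit terms in (1), the linear term $N\log\kappa$, the constant $\log\Phi(x)$, and an exponentially small remainder.

### B. The correlation kernel in the real case

Let $\beta=1$ and $N=2m$, and consider the rescaled log-eigenvalues $t_j$ of (11). Put $H=A_N^{-1}$ and
$$\Psi(a)=1+\operatorname{erf}\big(a\sqrt{\tau/2}\big),\qquad I_N(a,b)=\sum_{0\le i,j<N}H_{ij}\big(\Psi(a-i)-1\big)\big(\Psi(b-j)-1\big).$$
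By the standard formula for a density of the form (11) [17], the $k$-point correlation function is $\operatorname{Pf}[K_N(t_i,t_j)]_{i,j\le k}$, with
$$K_N(a,b)=\begin{pmatrix}-\frac14\partial_a\partial_bI_N&\frac12\partial_aI_N\\[2pt]\frac12\partial_bI_N&\operatorname{sgn}(a-b)-I_N\end{pmatrix}.$$

Define numbers $\eta_j$ and a function $\phi$ by
$$\eta(u)=\sum_{j\ge0}\eta_ju^j=\frac1{\kappa(1+u)\prod_k(1+x_ku)},\qquad\phi(a)=\sum_{j\ge0}\eta_j\Psi(a-j).$$
Let $K_\infty$ be obtained from the same matrix formula, with $I_N$ replaced by
$$I_\infty(a,b)=\phi(a)-\phi(b)+\sum_{n\ge0}\big[\phi(a-n-1)\phi(b-n)-\phi(a-n)\phi(b-n-1)\big].$$

**Theorem 3.** *Fix $\sigma>0$ and $0<\varepsilon<1/2$. There is $\delta>0$ such that, for even $N$,*
$$K_N(a,b)=K_\infty(a,b)+O(e^{-\delta N})\quad\text{uniformly for }a,b\le(\tfrac12-\varepsilon)N.$$

The $t_j$ spread over approximately $[0,N]$. So this one kernel describes the lower edge and the lower half of the bulk, away from the centre. The symmetry $t\mapsto N-1-t$ gives the upper half.

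*Proof.* Here $c=\kappa^2$, and Littlewood's identity gives
$$(u-v)\frac{\Phi(x,-u,-v)}{c\,\Phi(x)}=\frac{u-v}{1-uv}\,\eta(u)\eta(v)=:\sum_{i,j}H^\infty_{ij}u^iv^j.$$

Choose $\theta\in(x_1,1)$ and $r\in(\theta^{2\varepsilon},1)$. The coefficient of $u^iv^j$ in $s_\lambda(x,u,v)$ has non-negative coefficients in $x$ and is homogeneous of degree $|\lambda|-i-j$. Its sum over partitions with $\lambda_1>N-2$ is therefore at most
$$\theta^{N-2-i-j}\,r^{-i-j}\,\Phi(x/\theta,r,r).$$
In the same way, $S_N(x)=\Phi(x)+O(\theta^N)$. Extending $H$ by zero, we obtain from (14)
$$H_{ij}=H_{ij}^\infty+O\big(\theta^N(r\theta)^{-i-j}\big).\tag{17}$$

We also need the row sums of $H$. For any alphabet $X$, the branching rule gives
$$S_{N-2}(X,-1)=\sum_{\mu_1\le N-2}s_\mu(X)\prod_{i\ge0}\big(1-1+\dots+(-1)^{\mu_i-\mu_{i+1}}\big),\qquad\mu_0:=N-2.$$
The product equals one if all rows of $\mu$ are even, and zero otherwise.

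Set $v=1$ in (14). Littlewood's identity for even partitions shows that the limiting generating function of the row sums is
$$\frac{u-1}{\kappa^2\,\Phi(x)}\cdot\frac{\kappa\,\Phi(x)}{(1-u^2)\prod_k(1+x_ku)}=-\eta(u).$$
The same coefficient estimate as above gives
$$\sum_jH_{ij}=-\eta_i+O\big(\theta^N(r\theta)^{-i}\big).\tag{18}$$

Since $H$ is skew-symmetric,
$$I_N(a,b)=\sum_{i,j}H_{ij}\Psi(a-i)\Psi(b-j)-\sum_i\Big(\sum_jH_{ij}\Big)\big(\Psi(a-i)-\Psi(b-i)\big).$$
Insert the main terms of (17) and (18), and use
$$\frac{u-v}{1-uv}=\sum_{n\ge0}(u^{n+1}v^n-u^nv^{n+1}).$$
The result is $I_\infty$.

Both $\Psi$ and $\Psi'$ are bounded and have Gaussian decay at $-\infty$. Hence
$$\sum_{i\ge0}(r\theta)^{-i}\big(\Psi(a-i)+\Psi'(a-i)\big)=O\big((r\theta)^{-a}\big).$$
On the stated range, the errors in $I_N$ and in the derivatives entering $K_N$ are therefore
$$O\big(\theta^N(r\theta)^{-(1-2\varepsilon)N}\big)=O\big((\theta^{2\varepsilon}/r)^N\big).\qquad∎$$

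## V. Duality

### A. The general identity

Let $U$ be a compact connected Lie group with an involution. Write $\mathfrak u=\mathfrak k\oplus i\mathfrak p$ for the eigenspace decomposition of its Lie algebra. Fix an inner product on $\mathfrak u$ that is invariant under $U$ and under the involution.

Put $K=\exp\mathfrak k$, and let $M=\exp\mathfrak p\subset U_{\mathbb C}$. Then $M\cong G/K$, where $G$ has Lie algebra $\mathfrak k\oplus\mathfrak p$. We normalise its metric by $d(o,e^X)=|X|:=|iX|$ and write $n=\dim M$. Every symmetric space of non-compact type arises in this way, with any invariant metric, and so does its product with a Euclidean space.

Let $\rho$ be the half-sum of the positive roots of $U$. Let $\chi_\lambda$ be the irreducible character of highest weight $\lambda$, extended holomorphically to $U_{\mathbb C}$, and let $d_\lambda$ be its degree. Define $j$ as the invariant entire function on $\mathfrak u_{\mathbb C}$ given on a Cartan subalgebra by
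$$j(W)=\prod_{\alpha>0}\frac{\sinh(\alpha(W)/2)}{\alpha(W)/2}.$$

**Definition 3.** The **$\Theta$ measure** $\Theta_\sigma$ on $K$ is the image under $\exp$ of the real measure $j(Y)\,\gamma_\tau(dY)$. Here $\gamma_\tau$ is the centred normal distribution on $\mathfrak k$ with covariance $\tau I$.

**Theorem 4.** *For every $\sigma>0$ and every irreducible character $\chi_\lambda$ of $U$,*
$$\int_M\chi_\lambda(y)\,e^{-d^2(o,y)/2\tau}\,d\mathrm{vol}(y)=(2\pi\tau)^{n/2}\,e^{\tau|\lambda+\rho|^2/2}\int_K\chi_\lambda\,d\Theta_\sigma.\tag{19}$$
*In particular,*
$$Z_M(\sigma)=(2\pi\tau)^{n/2}\,e^{\tau|\rho|^2/2}\,\Theta_\sigma(K).\tag{20}$$

*Proof.* In the coordinates $y=e^X$, the volume density of $M$ is [19]
$$J(X)=\det\nolimits_{\mathfrak p}\frac{\sinh(\operatorname{ad}X/2)}{\operatorname{ad}X/2}.$$
The map $\operatorname{ad}X$ exchanges $\mathfrak k$ and $\mathfrak p$. So its square has the same non-zero eigenvalues on both, with the same multiplicities. It follows that $J(X)^2=j(X)^2$. Since $J>0$ and $J(0)=j(0)=1$, we recover the classical fact that $J=j$ on $\mathfrak p$.

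The Harish-Chandra–Kirillov formula [18] states that
$$j(W)\,\chi_\lambda(e^W)=d_\lambda\int_{\mathcal O}e^{i\langle\xi,W\rangle}\,d\xi\qquad(W\in\mathfrak u_{\mathbb C}).$$
Here $\mathcal O\subset\mathfrak u$ is the orbit corresponding to $\lambda+\rho$, with its invariant probability measure. The inner product is extended bilinearly.

Write $\xi=\xi'+\xi''$ with $\xi'\in\mathfrak k$ and $\xi''\in i\mathfrak p$. The exponent $i\langle\xi,W\rangle$ is real for $W\in\mathfrak p$ and imaginary for $W\in\mathfrak k$. Gaussian integration over these two spaces gives
$$(2\pi\tau)^{-n/2}\int_M\chi_\lambda\,e^{-d^2/2\tau}\,d\mathrm{vol}=d_\lambda\int_{\mathcal O}e^{\tau|\xi''|^2/2}\,d\xi,$$
$$\int_K\chi_\lambda\,d\Theta_\sigma=d_\lambda\int_{\mathcal O}e^{-\tau|\xi'|^2/2}\,d\xi.$$
On the orbit, $|\xi'|^2+|\xi''|^2=|\lambda+\rho|^2$. This proves (19). ∎

**Example 2 (the complex case).** If $G$ is complex, then $U=K\times K$ and the compact dual $M^\vee$ is $K$ itself. On $\mathfrak k$, the function $j$ is the Jacobian of $\exp:\mathfrak k\to K$. So $\Theta_\sigma$ is a wrapped Gaussian times Haar measure. For $G=\mathrm{GL}(N,\mathbb C)$ we have $|\rho|^2/2=(N^3-N)/6$, and (20) is the duality of [2].

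**Example 3 (the Siegel domain).** Take $U=\mathrm{Sp}(N)\subset\mathrm U(2N)$ and $K=\mathrm U(N)$. Normalise the metric by $|X|^2=\sum r_i^2$, where $\pm r_i$ are the eigenvalues of $X\in\mathfrak p$. With $\operatorname{sinc}u=\sin u/u$, equation (20) becomes
$$Z_S(\sigma)=(2\pi\tau)^{N(N+1)/2}\,e^{\tau N(N+1)(2N+1)/12}\;\mathbb E\Big[\prod_{i<j}\operatorname{sinc}\frac{\theta_i-\theta_j}2\prod_{i\le j}\operatorname{sinc}\frac{\theta_i+\theta_j}2\Big].$$
The $\theta_i$ are the eigenvalues of a Hermitian matrix $Y$ with density proportional to $e^{-\operatorname{tr}Y^2/2\tau}$. Thus an integral with $\beta=1$ becomes an average over the Gaussian unitary ensemble.

### B. The $\Theta$ distributions of real and quaternionic matrices

We do not claim that $\Theta_\sigma$ is positive in general. For the two cones of Section III it is positive, and its density involves the same alphabet $x$.

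**Proposition 2.** *For real positive definite matrices, $K=\mathrm{SO}(N)$, and $\Theta_\sigma$ has Haar density proportional to*
$$\det(1+k)\prod_{l\ge1}\det(1+x_lk).$$
*For quaternionic matrices, $K=\mathrm{Sp}(N)\subset\mathrm U(2N)$, and the density is proportional to $\prod_{l\ge1}\det(1+x_lk)$. In each case $x$ is the alphabet of Lemma 1 for the corresponding $\beta$. Both measures are positive.*

*Proof.* We have $U=\mathrm U(\nu N)$. Let $\pm i\theta_l$ be the paired eigenvalues of $Y\in\mathfrak k$, and let $J_K$ be the Jacobian of $\exp$ on $K$. Comparing the roots of $U$ and $K$ gives
$$j=J_K\prod_l\frac{\sin\theta_l}{\theta_l},\quad|Y|^2=2\sum\theta_l^2\qquad(\beta=1),$$
$$j=J_K\prod_l\frac{\theta_l}{\sin\theta_l},\quad|Y|^2=\sum\theta_l^2\qquad(\beta=4).$$
By Weyl's integration formula, the density is a positive multiple of $\prod_l\vartheta_\beta(\theta_l)$, where
$$\vartheta_1(\theta)=\sum_{p\in\mathbb Z}\frac{\sin\theta}{\theta+2\pi p}\,e^{-(\theta+2\pi p)^2/\tau},\qquad\vartheta_4(\theta)=\sum_{p\in\mathbb Z}\frac{\theta+2\pi p}{\sin\theta}\,e^{-(\theta+2\pi p)^2/2\tau}.$$

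Put $z=e^{i\theta}$ and apply Poisson summation. The $k$th Fourier coefficient of $\vartheta_1$ is $(a_{k+1}-a_{k-1})/4$, so $\vartheta_1=(1+z)F(z)/4$. Similarly, $\vartheta_4$ is a positive multiple of $F(z)/D(z)$.

By (8), these functions are positive multiples of
$$|1+z|^2\prod_l|1+x_lz|^2\qquad\text{and}\qquad\prod_l|1+x_lz|^2,$$
respectively. Taking the product over the eigenvalues of $k$ proves the claim. ∎

Dividing (19) by (20) now expresses every Schur moment of these Gaussian distributions as an explicit exponential times the same moment under a probability distribution on $K$.

### C. The compact dual

Let $M$ be irreducible of non-compact type. Let $\mathfrak a\subset\mathfrak p$ be a Cartan subspace, with positive restricted roots $\alpha$, multiplicities $m_\alpha$ and Weyl group $W$.

Wrap the Gaussian around a maximal torus of $M^\vee$, as proposed in [8]. Up to a constant factor, its normalising constant unfolds to
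$$Z_{M^\vee}(\sigma)=\int_{\mathfrak p}|J(iX)|\,e^{-|X|^2/2\tau}\,dX,\qquad\text{where}\quad J(iX)=\prod_{\alpha>0}\Big(\operatorname{sinc}\frac{\alpha(X)}2\Big)^{m_\alpha}\ \text{ on }\mathfrak a.$$

**Proposition 3.** *There are constants $C,b$ with $Z_M(\sigma)=Ce^{b\tau}Z_{M^\vee}(\sigma)$ for all $\sigma>0$ if and only if $G$ is complex.*

*Proof.* Sufficiency is Example 2. For necessity, suppose that the identity holds.

The function $f(\tau)=(2\pi\tau)^{-n/2}Z_M$ is entire in $\tau$. For $\tau>0$, its value $f(-\tau)$ is the Gaussian average of $J(iX)$. By assumption, the Gaussian average of $|J(iX)|$ also extends to an entire function of $\tau$.

The two averages differ by an exponentially small amount as $\tau\downarrow0$, since $J(iX)$ is bounded and is positive near the origin. Being entire, they coincide. Hence $J(iX)\ge0$ everywhere.

At a generic point of the hyperplane $\alpha=2\pi$, the function $J(iX)$ vanishes to order $m_\alpha+m_{2\alpha}$. This order must be even for every root $\alpha$, so all multiplicities are even.

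We may therefore write
$$Q=\prod_{\alpha>0}\big(e^{\alpha/2}-e^{-\alpha/2}\big)^{m_\alpha/2}=\sum_\mu q_\mu e^\mu,\qquad Q^2=\sum_\mu c_\mu e^\mu.$$
In polar coordinates, the assumed identity becomes
$$P(\tau)=\pm e^{b\tau}P(-\tau),\qquad P(\tau)=\sum_\mu c_\mu e^{\tau|\mu|^2/2}.$$
Here $C=1$, as is seen by letting $\tau\to0$.

Put $\varrho=\frac14\sum_{\alpha>0}m_\alpha\alpha$. The exponents of $Q$ with maximal norm form the regular orbit $W\varrho$, and each has coefficient $\pm1$. So the top coefficient of $P$ is $|W|$. Since $q_{-\mu}=\pm q_\mu$ with a fixed sign, the constant term of $P$ is $c_0=\pm\sum q_\mu^2\ne0$.

Comparing extreme coefficients gives $\sum q_\mu^2=|W|$. Hence $Q$ has no exponents outside $W\varrho$.

For a simple root $\alpha$, we have $q_{\varrho-\alpha}=-m_\alpha/2\ne0$. Thus $|\varrho-\alpha|=|\varrho|$, that is,
$$1=\frac{2\langle\varrho,\alpha\rangle}{|\alpha|^2}=\frac{m_\alpha}2+m_{2\alpha}.$$
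This forces $m_\alpha=2$ and $m_{2\alpha}=0$. So all multiplicities equal two, which characterises complex $G$ [19, Ch. X]. ∎

## VI. Conclusion

One alphabet, read off from the zeros of $F$, determines the partition function, the skew-orthogonal polynomials and the dual distribution of a real or quaternionic Riemannian Gaussian. The rank enters the partition function only through explicit prefactors and exponents. Duality holds on every symmetric space of non-compact type once the dual object is placed on the isotropy group. In the complex case, that group happens to coincide with the compact dual.

Two questions remain. The first is whether the Siegel domain admits a series like (10). Its Pfaffian is not Toeplitz, so Lemma 1 does not apply directly. The second is whether (9) has an analogue for general $\beta>0$.

## Appendix: Proof of Lemma 1

**Locating the zeros.** Put
$$\psi(u)=\sum_{n\in\mathbb Z}(-1)^ne^{-h(n+u)^2/2}.$$
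This function is even and satisfies $\psi(u+1)=-\psi(u)$. Jacobi's triple product gives
$$\psi(u)=e^{-hu^2/2}\prod_{n\ge1}(1-e^{-hn})\big(1-e^{-h(n-1/2+u)}\big)\big(1-e^{-h(n-1/2-u)}\big).$$
So $\psi>0$ on $(-\frac12,\frac12)$, and $\psi$ has simple zeros at the half-integers.

For $\beta=1$, we have $a_{k+1}-a_k=\sqrt{\tau/\pi}\int_k^{k+1}e^{-\tau u^2/4}du$. Therefore
$$F(-e^y)=\sqrt{\tau/\pi}\;e^{y^2/2h}\int_0^1e^{-uy}\,\psi(u-y/h)\,du.$$
At $y=(k-\frac12)h$, the integrand has sign $(-1)^{k-1}$ on $(0,1)$. At $y=kh$, the integral equals
$$(-1)^k\int_0^{1/2}\big(e^{-uy}-e^{-(1-u)y}\big)\psi(u)\,du,$$
which has sign $(-1)^k$.

For $\beta=4$,
$$F(-e^y)=e^{\tau/2}\frac d{dy}\Big(e^{y^2/2h}\psi(y/h)\Big).$$
This has sign $(-1)^k$ at $y=kh$, because $\psi'(k)=0$. It has sign $(-1)^{k+1}$ at $y=(k+\frac12)h$.

In both cases, we can choose a zero $y_k$ in each of the stated intervals.

**Excluding other zeros.** For $\beta=1$ we have $F(1/z)=zF(z)$, and for $\beta=4$ we have $F(1/z)=-F(z)$. The function $D$ obeys the same relation. Hence $F/D$ is holomorphic on $\mathbb C\setminus\{0\}$ and invariant under $z\mapsto1/z$. It is therefore an entire function of $z+1/z$.

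Bounding $F$ by the absolute values of its coefficients gives, as $y\to\infty$,
$$\log|F(z)|\le\frac{y^2}{2h}+O(\log y)\qquad\text{on }|z|=e^y.\tag{21}$$
So this entire function has order zero. Hadamard's theorem gives
$$F(z)=c_*\,D(z)\prod_j(1+\xi_jz)(1+\xi_j/z),\qquad0<|\xi_j|\le1,\quad\sum_j|\xi_j|<\infty,$$
with a constant $c_*\neq0$. The $x_k$ are among the $\xi_j$.

By Jensen's formula, the mean of $\log|F|$ on the circle $|z|=e^y$ is
$$\log|c_*|+(\nu-1)y+\sum_j\big(y+\log|\xi_j|\big)_+.$$
The position of the $y_k$ implies
$$\sum_k(y-y_k)_+\ge\frac{y^2}{2h}-\frac{\nu y}2-O(1).$$
The zeros already found thus make this mean at least $y^2/2h-y/2-O(1)$. Any additional $\xi_j$, including a repeated one, would add $y-O(1)$ and contradict (21).

This proves the uniqueness of $y_k$ and the product formula. The constant follows from $F(1)=2$ when $\beta=1$, and from $F'(1)=2\sum_{k\ge1}ka_k$ when $\beta=4$. ∎

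## References

[1] S. Said, H. Hajri, L. Bombrun and B. C. Vemuri, "Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices," arXiv:1607.06929.

[2] S. Heuveline, S. Said and C. Mostajeran, "Gaussian distributions on Riemannian symmetric spaces, random matrices, and planar Feynman diagrams," arXiv:2106.08953.

[3] L. Santilli and M. Tierz, "Riemannian Gaussian distributions, random matrix ensembles and diffusion kernels," arXiv:2011.13680.

[4] S. Said, S. Heuveline and C. Mostajeran, "Riemannian statistics meets random matrix theory: towards learning from high-dimensional covariance matrices," arXiv:2203.00204.

[5] S. Said, "Gaussian integrals on symmetric spaces (the complex case and beyond)," arXiv:2505.22672.

[6] A. Brini, M. Mariño and S. Stevan, "The uses of the refined matrix model recursion," arXiv:1010.1210.

[7] P. J. Forrester, "Global and local scaling limits for the $\beta=2$ Stieltjes–Wigert random matrix ensemble," arXiv:2011.11783.

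[8] S. Said, "Statistical models and probabilistic methods on Riemannian manifolds," arXiv:2101.10855.

[9] N. G. de Bruijn, "On some multiple integrals involving determinants," *J. Indian Math. Soc.*, vol. 19, 1955.

[10] J. R. Stembridge, "Nonintersecting paths, Pfaffians, and plane partitions," *Adv. Math.*, vol. 83, 1990.

[11] M. Ishikawa and M. Wakayama, "Minor summation formula of Pfaffians," *Linear Multilinear Algebra*, vol. 39, 1995.

[12] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.

[13] J. Baik and E. M. Rains, "Algebraic aspects of increasing subsequences," *Duke Math. J.*, vol. 109, 2001.

[14] T. Okuda, "Derivation of Calabi–Yau crystals from Chern–Simons gauge theory," *J. High Energy Phys.*, 2005.

[15] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[16] B. E. Sagan and R. P. Stanley, "Robinson–Schensted algorithms for skew tableaux," *J. Combin. Theory Ser. A*, vol. 55, 1990.

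[17] E. M. Rains, "Correlation functions for symmetrized increasing subsequences," arXiv:math/0006097.

[18] A. A. Kirillov, *Lectures on the Orbit Method*. American Mathematical Society, 2004.

[19] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
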